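# The Fuel Cost of Current-State Differential Privacy in Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **Koufogiannis and Pappas proposed keeping the *current* state of a dynamical system differentially private by perturbing the state itself. We determine how much perturbation this takes. The system is noiseless and fully actuated, and privacy means that the logarithm of the adversary's posterior density is always $\epsilon$-Lipschitz. The cost is fuel, the long-run average norm of the input, with impulses allowed.**

**For a continuous-time linear system, in any dimension and any norm, the infimum of the cost over all mechanisms is $\epsilon^{-1}\sum|\mathrm{Re}\,\lambda|$, summed over the stable eigenvalues. It can be approached while publishing estimates with bounded mean-squared error. For a smooth nonlinear flow, suppose that the error must be $O(1/\epsilon)$ and that an invariant measure of Sinai–Ruelle–Bowen type must be preserved. Then the same formula holds asymptotically as $\epsilon\to\infty$, with the negative Lyapunov exponents in place of the eigenvalues. For invertible discrete-time systems, our bounds agree up to a factor equal to the largest norm of the inverse Jacobian.**

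## I. Introduction

A vehicle that reports its position may care little about where it has been and a great deal about where it is now. Koufogiannis and Pappas [1] formalized this by requiring differential privacy [2] for the current state of a system, given everything published so far. They observed that such a guarantee can last forever if the mechanism may act on the plant, because a secret input replenishes the privacy budget.

This raises a basic question: *how much actuation does privacy consume?* The general problem in [1] penalizes the input, but the two solutions given there leave the question open. The first optimizes over a restricted Gaussian family for linear systems on a finite horizon. The second achieves pure privacy for scalar linear systems and does not charge for the input. Nonlinear systems are left as future work.

Most other work protects a trajectory, an input signal or an initial state. Examples include private filtering [3], linear-quadratic control and games [4], [5], and the joint design of input and output noise [6]. For nonlinear systems, contraction and incremental stability give sufficient conditions for privacy [7]–[9]. The lower bounds in [10], [11] concern the entropy or accuracy of what is published. We know of no earlier sharp bound, over all mechanisms, on the actuation needed for current-state privacy.

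We answer the question for noiseless, fully actuated systems, under the posterior form of Lipschitz privacy in Definition 1. Actuation is measured by fuel. For $\dot x=Ax+u$, the infimum of the fuel spent per unit time is

$$\frac1\epsilon\sum_{\mathrm{Re}\,\lambda_i(A)<0}|\mathrm{Re}\,\lambda_i(A)|. \tag{1}$$

This value does not depend on the eigenvectors of $A$. It also does not depend on the norm, provided that one norm measures both privacy and fuel. It is the same whether the mechanism publishes nothing or tracks the state with bounded error.

Formula (1) is a counterpart of the data-rate theorem [12], [13], in which the *unstable* eigenvalues determine the information needed to keep a state localized. (See [14] for a recent entropy bound of that kind.) Here, the *stable* eigenvalues determine the fuel needed to keep it hidden.

We then treat nonlinear flows in the regime where the protection radius $1/\epsilon$ is small and the published error is of the same order. The negative Lyapunov exponents give a lower bound for every compactly supported invariant measure. The bound is sharp for measures of Sinai–Ruelle–Bowen (SRB) type, which include absolutely continuous measures and the physical measure of the Lorenz attractor. In these examples, the cost is asymptotically $1/\epsilon$ times the sum of the Kolmogorov–Sinai entropy and the mean rate of volume contraction.

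Both results come from an exchange rate. Adding one nat of entropy to a private posterior takes at least $1/\epsilon$ units of fuel. Conversely, a posterior that has ceased to be private can be repaired at a cost of at most $1/\epsilon$ per nat added.

Section II states the problem. Section III presents the exchange rate and the linear and nonlinear results. Section IV discusses their limits, and the Appendix contains the proofs.

## II. Problem Formulation

Subsection II-A describes the systems, Subsection II-B the privacy requirement, and Subsection II-C the cost. Throughout, $\|\cdot\|$ is a fixed but arbitrary norm on $\mathbb R^n$, and matrices carry the induced norm.

### A. Systems and Mechanisms

In discrete time, we consider

$$x_{t+1}=F(x_t)+u_t, \tag{2}$$

where $F$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with $DF$, $(DF)^{-1}$ and $D^2F$ bounded. We set $\kappa=\sup_x\|DF(x)^{-1}\|$.

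In continuous time, we consider

$$x_t=x_0+\int_0^t f(x_s)\,ds+U_t, \tag{3}$$

where $f$ is $C^2$ with $Df$ and $D^2f$ bounded. The cumulative input $U$ is right-continuous and of locally bounded variation. This covers both ordinary inputs, $dU_t=u_t\,dt$, and impulses.

A *mechanism* observes the state and causally chooses the input and the published responses. It may use unlimited memory and secret randomness. The responses may include an estimate $\hat y_t$ of $x_t$. We write $\mathcal Y_t$ for the $\sigma$-algebra generated by all responses up to time $t$. The adversary knows the system and the mechanism.

The initial state has an arbitrary law with finite mean. The mechanism may displace it once at time zero, by an amount with finite mean, and $x_0$ denotes the result. Such a displacement would not affect a long-run average cost.

### B. Differential Privacy of the Current State

Let $\mathcal L_\epsilon$ be the set of probability densities $q$ on $\mathbb R^n$ such that

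$$q(x)\le e^{\epsilon\|x-x'\|}\,q(x')\quad\text{for all }x,x'.$$

An example is the density $\rho_\epsilon(x)\propto e^{-\epsilon\|x\|}$ of the $K$-norm mechanism [15]. Under $\rho_\epsilon$, the mean of $\|x\|$ is $n/\epsilon$.

**Definition 1** (Current-State Privacy)**.** *A mechanism is $\epsilon$-private if, for every $t\ge0$, the conditional law of $x_t$ given $\mathcal Y_t$ almost surely has a density $q_t\in\mathcal L_\epsilon$.*

This is the posterior form of metric, or Lipschitz, differential privacy [11], [16]. By Bayes' rule, the likelihood of the responses given $x_t=x$ is proportional to $q_t(x)/m_t(x)$, where $m_t$ is the marginal density of $x_t$. In [1] the state is treated as a free parameter, which corresponds to a flat $m_t$. Definition 1 is then the Lipschitz bound established in the proof of [1, Theorem 5].

With a proper prior, $m_t=\mathbb E\,q_t$ also lies in $\mathcal L_\epsilon$, so Definition 1 implies the likelihood condition at level $2\epsilon$. The likelihood condition alone would then be too weak. A stable linear system that publishes nothing satisfies it, although everyone knows that the state tends to zero.

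### C. The Fuel Cost

The *fuel cost* of a mechanism, in discrete and continuous time respectively, is

$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|u_t\|,\qquad J=\limsup_{T\to\infty}\frac1T\,\mathbb E\,|U|(0,T].$$

Here $|U|(s,t]$ is the total variation of $U$ on $(s,t]$ in the norm $\|\cdot\|$.

**Problem 1.** *Determine the least fuel cost of an $\epsilon$-private mechanism, and approach it with mechanisms whose estimates have uniformly bounded mean-squared error.*

This is the design problem of [1] on an infinite horizon, with input penalty $\|u_t\|$ and with accuracy treated as a constraint.

## III. The Cost of a Private State

Subsection III-A studies a single intervention. Subsections III-B and III-C apply it to linear and nonlinear systems.

### A. Exchanging Fuel for Entropy

Write $h(p)=-\int p\ln p$ for differential entropy and $\mathrm{KL}$ for relative entropy. The least expected fuel that turns a state with law $p$ into one with law $q$ is the Wasserstein distance $W(p,q)=\min\mathbb E\|X-X'\|$, where the minimum is over couplings of $p$ and $q$.

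**Theorem 2** (Exchange Rate)**.** *Let $p$ be a probability density with finite mean.*

1. *If $p\in\mathcal L_\epsilon$, then $h(q)-h(p)\le\epsilon W(p,q)$ for every density $q$ with finite mean.*
2. *Suppose that $p(x)\le Ce^{-\beta\|x\|}$ with $0<\beta\le\epsilon$. Then a unique $q=\Pi_\epsilon p$ maximizes $\int p\ln q$ over $\mathcal L_\epsilon$. It obeys the same bound $q(x)\le Ce^{-\beta\|x\|}$, and*
$$h(q)-h(p)=\epsilon W(p,q)+\mathrm{KL}(p\|q). \tag{4}$$
3. *If, in part 2, also $p\in\mathcal L_{K\epsilon}$, then $W(p,\Pi_\epsilon p)\le4Kn/\epsilon$.*

Part 1 is an instance of the Wasserstein continuity of entropy [17]. Part 2 is a form of the duality between constrained maximum likelihood and penalized maximum entropy [18]. Its proof shows that $\ln q$ is a Kantorovich potential, as the height function is in critical-slope sandpile models [19]. Relative-entropy projections have also been used for private sampling [20].

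We use the projection as a controller. Whenever the dynamics make the log-posterior too steep, the state is moved along an optimal coupling of $p$ and $\Pi_\epsilon p$. By (4), the fuel spent is at most $1/\epsilon$ times the entropy gained. We can therefore bound the total fuel without knowing the shape of any posterior.

### B. Linear Systems

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of a real matrix $A$, and write $a^+=\max(a,0)$.

**Theorem 3.** *Consider (3) with $f(x)=Ax$, and let $\Lambda=\sum_i(-\mathrm{Re}\,\lambda_i)^+$.*

- *Every $\epsilon$-private mechanism has $J\ge\Lambda/\epsilon$.*
- *For every $\delta>0$ there is $R<\infty$ such that, for every $\epsilon>0$, some $\epsilon$-private mechanism has*
$$J\le\frac{\Lambda+\delta}{\epsilon}\qquad\text{and}\qquad\sup_t\mathbb E\|x_t-\hat y_t\|^2\le\frac{R^2}{\epsilon^2}.$$

*For (2) with $F(x)=Ax$ invertible and $\Lambda=\sum_i(-\ln|\lambda_i|)^+$, the same statements hold with the lower bound replaced by $\Lambda/(\kappa\epsilon)$.*

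The discrete-time mechanism works in blocks of $k$ steps.

- At the start of a block, it publishes the point $c$ at which the state is about to arrive. At the same time, it displaces the state by a fresh sample from $\rho_\epsilon$.
- During the block, it publishes only the predictions $A^jc$.
- At each step, it restores privacy by transporting the posterior to its projection.

The continuous-time mechanism applies this scheme with a short sampling period.

To see where the cost comes from, let $\chi_i=\ln|\lambda_i|$. Over one block, the dynamics change the entropy of the posterior by $k\sum\chi_i$. The posterior can spread exponentially only in the unstable directions, so its entropy rises by at most $k\sum\chi_i^++o(k)$. The controller therefore supplies at most $k\Lambda+o(k)$ nats, and it pays at most $1/\epsilon$ for each.

Simpler controllers do not reach this value in general. For a stable scalar gain $a$ and a constant privacy level, the noise of [1, Theorem 5] costs $(1-a^2)/\epsilon$ per step. With $a=e^{\lambda\tau}$ and sampling period $\tau\to0$, this is twice the optimal rate. Another option is to hold the error at the law $\rho_\epsilon$ with the feedback $u=-A(x-\hat y)$. This is optimal for $A=-I$. For $A=\mathrm{diag}(-1,0)$ and the Euclidean norm, however, it costs $4/(\pi\epsilon)$ instead of $1/\epsilon$. For $n\geq2$, its cost is unbounded over matrices with a given spectrum.

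### C. Nonlinear Systems

A nonlinear system contracts at different rates in different regions, so we must specify where it operates. Let $\mu$ be a compactly supported invariant probability measure of the unforced system. We ask the mechanism to preserve these statistics, and we let $\epsilon\to\infty$. Since $1/\epsilon$ is a length, this limit describes a protection radius that is small compared with the scale on which the Jacobian varies.

**Problem 2.** *A family of $\epsilon$-private mechanisms, defined for all large $\epsilon$, is said to* track *$\mu$ if the following hold.*

- *Accuracy: for some $R$ independent of $\epsilon$, $\ \sup_t\mathbb E\|x_t-\hat y_t\|^2\le R^2/\epsilon^2$.*
- *Fidelity: for every bounded Lipschitz function $g$,*
$$\lim_{\epsilon\to\infty}\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}\mathbb E\,g(x_t)-\int g\,d\mu\Big|=0,$$
*with a time integral in place of the sum for (3).*

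*Determine the least asymptotic value of $\epsilon J$ among such families.*

By Oseledets' theorem [21], at $\mu$-almost every $z$ there is an invariant splitting $\mathbb R^n=\bigoplus_iE_i(z)$, with dimensions $d_i(z)$ and Lyapunov exponents $\chi_i(z)$. Define

$$\Lambda(\mu)=\int\sum_id_i\,(-\chi_i)^+\,d\mu,\qquad E^{cu}(z)=\bigoplus_{\chi_i(z)\ge0}E_i(z).$$

**Definition 4** (SRB Type)**.** *The measure $\mu$ is of SRB type if there is a measurable partition with the following property. Almost every conditional measure $\mu_\alpha$ is absolutely continuous with respect to the volume of an embedded $C^1$ submanifold $N_\alpha$, and $E^{cu}(z)\subseteq T_zN_\alpha$ for $\mu_\alpha$-almost every $z$.*

Every absolutely continuous invariant measure qualifies, with $N_\alpha=\mathbb R^n$. No ergodicity or hyperbolicity is needed in that case. Other examples are the invariant measures on exponentially stable equilibria and limit cycles, and SRB measures of diffeomorphisms with no zero exponent [22]. The physical measure of the Lorenz attractor also qualifies [23], [24].

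**Theorem 5.** *Consider (3) and a compactly supported invariant probability measure $\mu$.*

- *Every family that tracks $\mu$ satisfies $\liminf_{\epsilon\to\infty}\epsilon J\ge\Lambda(\mu)$.*
- *If $\mu$ is of SRB type, then for every $\delta>0$ some family that tracks $\mu$ satisfies $\limsup_{\epsilon\to\infty}\epsilon J\le\Lambda(\mu)+\delta$. Its estimate $\hat y_t$ has law exactly $\mu$ at every time.*

*For (2), the same statements hold with the lower bound replaced by $\Lambda(\mu)/\kappa$.*

Within a block, the mechanism runs the linear scheme along the orbit of a published point. The additional difficulty is fidelity. Chaotic dynamics amplify the perturbation exponentially during a block, so steering back to the original orbit would be too expensive. The amplified displacement, however, is symmetric and lies along directions in which $\mu$ has a density. It therefore changes $\mu$ by only $o(1/\epsilon)$ in Wasserstein distance. The mechanism restores the law of the orbit, and the fuel for this is included in $J$.

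For absolutely continuous measures and SRB measures, Pesin's formula identifies the mean sum of the positive exponents with the Kolmogorov–Sinai entropy [22]. For flows, Theorem 5 then gives the asymptotic cost

$$\frac1\epsilon\Big(h_{\mathrm{KS}}(\mu)-\int\operatorname{div}f\,d\mu\Big). \tag{5}$$

A Hamiltonian flow with an absolutely continuous $\mu$ thus pays $h_{\mathrm{KS}}(\mu)/\epsilon$. For the Lorenz system, cut off outside a large ball, the numerically known exponents $(0.91,\,0,\,-14.57)$ give about $14.57/\epsilon$.

The upper bound does need some assumption on $\mu$. Take $F(x)=ax$ with $a>1$, and let $\mu$ be the point mass at zero, so that $\Lambda(\mu)=0$. Privacy bounds the density of $x_t$ by $\epsilon/2$, so $|x_t|\ge1/(2\epsilon)$ with probability at least $1/2$. Choose $k$ with $a^{-k}\le1/(4\epsilon)$. If also $|x_{t+k}|\le1$, then

$$\sum_{j<k}a^{-j-1}|u_{t+j}|\ge|x_t-a^{-k}x_{t+k}|\ge\frac1{4\epsilon}.$$

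Averaging over time and using fidelity gives $\liminf\epsilon J\ge(a-1)/8>0$.

## IV. Discussion and Future Work

Acting on the plant lets current-state privacy last forever, and the fuel this takes is set by the rate at which the plant contracts. For linear systems, unstable and neutral modes add nothing to the infimum. This reverses the role of stability in [7]–[9], where contraction helps to protect inputs and initial states.

The results have several limits. The lower bounds are proved for Definition 1, and not for $(\epsilon,\delta)$-privacy or for adjacency at one fixed distance. The constant $R$ of our construction can grow without bound as the cost approaches its infimum, and the optimal cost for a prescribed $R$ remains open. In discrete time, a gap of a factor $\kappa$ remains. The projection is an infinite-dimensional convex program, and we make no claim about computing it efficiently. As in [1], past states are not protected.

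Natural next steps are process noise, which supplies some entropy for free, and underactuated plants, where the optimal coupling may not be realizable.

## Appendix

We prove Theorem 2, then three lemmas, and then Theorems 3 and 5. The Euclidean norm is written $|\cdot|$. We use the following standard facts.

- *Gibbs' inequality:* $h(q)\le-\int q\ln r$ for probability densities $q$ and $r$.
- *Optimal transport* [25, Chapters 4–5]: $W(p,q)$ is the supremum of $\int g\,d(p-q)$ over 1-Lipschitz $g$, and in particular is jointly convex. Optimal couplings exist and can be chosen measurably in the marginals.
- *Oseledets' theorem* [21]: let $P_i(z)$ be the projections of the splitting. For $\mu$-almost every $z$, the logarithms of the singular values of $DF^k(z)$, divided by $k$, converge to the exponents with their multiplicities. Moreover,
$$\limsup_{m\to\infty}\frac1m\ln\|P_i(z)\,DF^m(F^{-m}z)\|\le\chi_i(z). \tag{6}$$
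Bound (6) combines the growth rate on $E_i$ in backward time with the subexponential growth of the projections along orbits.

*Proof of Theorem 2.* For part 1, Gibbs' inequality and duality give $h(q)\le-\int q\ln p\le h(p)+\epsilon W(p,q)$.

For part 2, put $g(x)=Ce^{-\beta\|x\|}$. Over all $\epsilon$-Lipschitz functions $\varphi$, maximize

$$\mathcal F(\varphi)=\int(p\varphi-e^\varphi)\in[-\infty,\infty).$$

The function $s\mapsto ps-e^s$ decreases where $e^s\ge p$. Hence replacing $\varphi$ by the $\epsilon$-Lipschitz function $\min(\varphi,\ln g)$ does not decrease $\mathcal F$, and we may take a maximizing sequence below $\ln g$.

Since $\mathcal F(\varphi)\le\varphi(0)+\epsilon\int\|x\|p$ and $\mathcal F(\ln g)>-\infty$, the values $\varphi(0)$ along this sequence stay bounded. The Arzelà–Ascoli theorem and dominated convergence give a maximizer $\varphi\le\ln g$. It is unique by strict concavity. Perturbing it by constants shows that $\int e^\varphi=1$. Thus $q=e^\varphi$ is the unique maximizer in the statement.

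Let $\tilde\varphi$ be any $\epsilon$-Lipschitz function. Then $\varphi+s(\tilde\varphi-\varphi)$ is $\epsilon$-Lipschitz for $s\in[0,1]$. For $s\le\beta/(4\epsilon)$, its exponential is at most a constant times $e^{-\beta\|x\|/2}$. We may therefore differentiate $\mathcal F$ at $s=0^+$, which gives

$$\int(p-q)\tilde\varphi\le\int(p-q)\varphi.$$

By duality,

$$\epsilon W(p,q)=\int(p-q)\ln q=h(q)-h(p)-\mathrm{KL}(p\|q).$$

All terms are finite, because $p$ and $q$ are bounded and have finite means.

For part 3, let $r=p*\rho_{\epsilon/2}$, which lies in $\mathcal L_{\epsilon/2}$. With $V\sim\rho_{\epsilon/2}$, Jensen's inequality gives $\ln r(x)\ge\mathbb E\ln p(x-V)\ge\ln p(x)-2Kn$. Therefore

$$h(q)\le-\int q\ln r\le-\int p\ln r+\frac\epsilon2W(p,q)\le h(p)+2Kn+\frac\epsilon2W(p,q).$$

Combining this with (4) gives $\epsilon W(p,q)\le4Kn$. □

For a matrix $G$ of full row rank, let $\mathrm{vol}(G)=\sqrt{\det GG^\top}$, with value 1 if $G$ has no rows. The first lemma gives all of our lower bounds.

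**Lemma 6.** *Let $(\mathcal Y_j)_{j=0}^k$ be a filtration, and suppose that each $x_j$ has a conditional density in $\mathcal L_\epsilon$ given $\mathcal Y_j$. Suppose that*

$$x_{j+1}=A_jx_j+b_j+w_j,$$

*where $A_j$ and $b_j$ are $\mathcal Y_j$-measurable, the $A_j$ are uniformly bounded, and $\|A_j^{-1}\|\le\kappa$. Put $\Phi=A_{k-1}\cdots A_0$. Let the vector $c$ and the matrix $G$ be $\mathcal Y_0$-measurable, where $G$ has a possibly random number $d\le n$ of orthonormal rows. Then*

$$\epsilon\kappa\sum_{j<k}\mathbb E\|w_j\|\ge\mathbb E\ln\mathrm{vol}(G\Phi^{-1})-n\ln\big(1+\epsilon\,\mathbb E\|x_0-c\|\big)-C,$$

*where $C$ depends only on $n$ and the norm.*

*Proof.* By scaling, take $\epsilon=1$. We may assume that $w_j$ and $x_0-c$ are integrable. Set

$$G_0=G,\quad G_{j+1}=G_jA_j^{-1},\qquad c_0=c,\quad c_{j+1}=A_jc_j+b_j.$$

The vectors $z_j=G_j(x_j-c_j)\in\mathbb R^d$ satisfy $z_{j+1}=z_j+G_jA_j^{-1}w_j$.

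Let $p_j$ be the conditional density of $z_j$ given $\mathcal Y_j$, with $p_j=1$ when $d=0$. It is obtained by integrating the posterior of $x_j$ over the fibers of $x\mapsto G_j(x-c_j)$. Translating a fiber by $v$ shows that

$$p_j(z+G_jv)\ge e^{-\|v\|}p_j(z)\quad\text{for all }z,v. \tag{7}$$

Let $B$ be the unit ball of $\|\cdot\|$. The set $G_jB$ has volume at least a constant times $\mathrm{vol}(G_j)$. Integrating $p_j$ over $z+G_jB$ and using (7) gives

$$-\ln p_j(z)\ge\ln\mathrm{vol}(G_j)-C. \tag{8}$$

Put $H_j=-\mathbb E\ln p_j(z_j)$ and $m=1+\mathbb E\|x_0-c\|$. Gibbs' inequality, against the density proportional to $e^{-|z|/m}$, gives $H_0\le n\ln m+C$.

The density $p_j$ is $\mathcal Y_{j+1}$-measurable. Gibbs' inequality conditionally on $\mathcal Y_{j+1}$, followed by (7), gives

$$H_{j+1}\le-\mathbb E\ln p_j(z_{j+1})\le H_j+\kappa\,\mathbb E\|w_j\|.$$

Together with (8), this shows inductively that every $H_j$ is finite. Now sum over $j$ and apply (8) with $G_k=G\Phi^{-1}$. □

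For an invertible matrix $\Phi$ with singular values $\sigma_i$, put $\psi(\Phi)=\sum_i(-\ln\sigma_i)^+$. Let the rows of $G(\Phi)$ be the right singular vectors with $\sigma_i<1$, chosen measurably. The singular value decomposition gives

$$\ln\mathrm{vol}\big(G(\Phi)\Phi^{-1}\big)=\psi(\Phi). \tag{9}$$

The second lemma constructs one block of the mechanism, at privacy level 1.

**Lemma 7.** *Let $\|A_j\|,\|A_j^{-1}\|\le K$ for $0\le j<k$. Put $\Phi_j=A_{k-1}\cdots A_j$ and $\Phi_k=I$. Suppose that $\mathbb R^n=\bigoplus_iE_i$, with dimensions $d_i$ and projections $P_i$, and that for some numbers $\chi_i$ and $\eta>0$,*

$$\|P_i\Phi_j\|\le C_0\,e^{(k-j)(\chi_i+\eta)}\quad\text{for all }i\text{ and }0\le j\le k.$$

*Then there are random vectors $e_0,\dots,e_k$, with $e_0\sim\rho_1$ and $w_j=e_{j+1}-A_je_j$, such that:*

- *(a) each $e_j$ has an even density in $\mathcal L_1$, and $\mathbb E\|e_j\|^2\le R_k^2$;*
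- *(b) $\mathbb E\|P_ie_k\|\le4KnC_0\sum_{m=0}^ke^{m(\chi_i+\eta)}$;*
- *(c) $\sum_{j<k}\mathbb E\|w_j\|\le k\sum_id_i\chi_i^+-\ln|\det\Phi_0|+kn\eta+n\ln(k+1)+C$.*

*Apart from $n$ and the norm, $R_k$ depends only on $k$ and $K$, and $C$ depends only on $K$ and $C_0$. The joint law can be chosen measurably in the matrices.*

*Proof.* Put $q_0=\rho_1$. Let $p_j$ be the image of $q_j$ under $A_j$, and let $q_{j+1}=\Pi_1p_j$. By induction and part 2 of Theorem 2, these are well defined and

$$q_j(x)\le\rho_1(0)\,K^{nj}e^{-\|x\|/K^j}.$$

Uniqueness of the projection makes every $q_j$ even. Let $(e_j)$ be a Markov chain in which $(A_je_j,e_{j+1})$ is an optimal coupling of $p_j$ and $q_{j+1}$. This proves (a).

The map $\Pi_1$ is $L^1$-continuous on densities with a common exponential bound. Indeed, the logarithms of their projections are precompact by the Arzelà–Ascoli theorem, and any limit is the unique maximizer for the limiting density. Thus the $q_j$ depend continuously on the matrices, and the couplings can be chosen measurably.

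Since $p_j\in\mathcal L_K$, part 3 of Theorem 2 gives $\mathbb E\|w_j\|\le4Kn$. Also $\mathbb E\|e_0\|=n\le4Kn$. Statement (b) now follows from

$$e_k=\Phi_0e_0+\sum_{j<k}\Phi_{j+1}w_j.$$

We have $h(p_j)=h(q_j)+\ln|\det A_j|$. Summing (4) over the block therefore gives

$$\sum_{j<k}\mathbb E\|w_j\|\le h(q_k)-h(\rho_1)-\ln|\det\Phi_0|. \tag{10}$$

Put $m_i=4KnC_0(k+1)e^{k(\chi_i^++\eta)}$, which bounds $\mathbb E\|P_ie_k\|$. Apply Gibbs' inequality to $q_k$ against the density proportional to $\exp(-\sum_i|P_ix|/m_i)$. By Hadamard's inequality, the addition map $\prod_iE_i\to\mathbb R^n$ has Jacobian at most 1. The normalizing constant is thus at most $\prod_im_i^{d_i}$ times a constant depending on $n$. Hence $h(q_k)\le\sum_id_i\ln m_i+C$, and (10) gives (c). □

The third lemma shows that fidelity can be restored cheaply.

**Lemma 8.** *Let $\mu$ be of SRB type and $z\sim\mu$. Let $\xi\in E^{cu}(z)$ be integrable, with a symmetric conditional law given $z$. Then $W(\mathrm{law}(z+s\xi),\mu)=o(s)$ as $s\downarrow0$.*

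*Proof.* Suppose that we condition on a function of $z$. The distance between the conditional laws of $z+s\xi$ and $z$ is at most $s$ times the conditional mean of $\|\xi\|$. By convexity of $W$ and dominated convergence, it therefore suffices to prove the claim conditionally. We condition first on the partition in Definition 4. We then condition on a countable partition of $N_\alpha$ into Borel sets that are relatively compact in charts.

If $N_\alpha$ has dimension zero, then $\xi=0$. Otherwise, we may write $z=\theta(a)$ and $\xi=D\theta(a)v$. Here $a$ has a density on $\mathbb R^d$, and $v$ is integrable and symmetric given $a$. After a cutoff, the chart $\theta$ is $C^1$ and Lipschitz on all of $\mathbb R^d$. Dominated convergence gives $\mathbb E\|\theta(a+sv)-z-s\xi\|=o(s)$. It remains to show that, in Euclidean $\mathbb R^d$,

$$W(\mathrm{law}(a+sv),\mathrm{law}(a))=o(s).$$

Replace $v$ by a finitely valued odd function of $v$ within $L^1$-distance $\gamma$. This changes the left side by at most $\gamma s$, and $\gamma$ is arbitrary. So we may assume that $v$ takes finitely many values $b$.

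Let $\pi_b$ be the density of the measure $\mathbb P(a\in\cdot\,,\,v=b)$. Symmetry gives $\sum_bb\,\pi_b=0$. For every smooth 1-Lipschitz $g$,

$$
\begin{aligned}
\mathbb E[g(a+sv)-g(a)]&=\sum_b\int_0^s\!\!\int\nabla g(y)\cdot b\,\big[\pi_b(y-rb)-\pi_b(y)\big]\,dy\,dr\\
&\le\sum_b|b|\int_0^s\|\pi_b(\cdot-rb)-\pi_b\|_{L^1}\,dr .
\end{aligned}
$$

The last expression does not depend on $g$. It is $o(s)$ because translation is continuous in $L^1$. Duality completes the proof. □

*Proof of Theorem 3 in discrete time.* Apply Lemma 6 with $A_j=A$, $b_j=0$, $w_j=u_j$, $c=0$ and $G=G(A^k)$. By (9),

$$\epsilon\kappa\sum_{t<k}\mathbb E\|u_t\|\ge\psi(A^k)-n\ln(1+\epsilon\,\mathbb E\|x_0\|)-C.$$

Oseledets' theorem at the fixed point $0$ gives $\psi(A^k)/k\to\Lambda$. This proves the lower bound.

For the upper bound, group the generalized eigenspaces of $A$ by the modulus $e^{\chi_i}$ of the eigenvalue. For every $\eta>0$, the hypothesis of Lemma 7 holds with $A_j=A$ and with $C_0$ independent of $k$.

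In a block with published point $c$, draw a fresh copy of $(e_j)$ and set

$$\hat y_j=A^jc,\qquad x_j=\hat y_j+e_j/\epsilon,\qquad0\le j<k.$$

The next block uses the point $c^+=A^kc+e_k/\epsilon$. The first block uses the undisplaced initial state.

Each $e_j$ with $j<k$ is independent of all responses published by that time. Privacy and accuracy therefore follow from (a). The input is $w_j/\epsilon$, and the last step of the block also adds $e_0^+/\epsilon$, where $e_0^+$ is the initial noise of the next block. By (c) and $\ln|\det A|=\sum_id_i\chi_i$,

$$\epsilon J\le\Lambda+n\eta+\frac{n\ln(k+1)+C+n}{k}.$$

Choose $\eta$ small and then $k$ large. □

This mechanism also meets the definition of [1] at level $\epsilon$. If $x_t$ is regarded as a free parameter, then $\hat y_t=x_t-e_j/\epsilon$ is an additive mechanism with noise density in $\mathcal L_\epsilon$. All earlier responses are functions of $\hat y_t$ and of the independent noise of earlier blocks, so they are post-processing.

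*Proof of Theorem 5 in discrete time.* Let $K$ bound $\|DF\|$ and $\|(DF)^{-1}\|$. Choose $M$ such that $\|F(y+v)-F(y)-DF(y)v\|\le M\|v\|^2$ for all $y$ and $v$.

*Lower bound.* Fix $k$, and write $C_k$ for constants that depend only on $k$, $F$ and the norm. Put $S_t=\sum_{j<k}\mathbb E\|u_{t+j}\|$. Apply Lemma 6 to the times $t,\dots,t+k$, with

$$A_j=DF(\hat y_{t+j}),\quad b_j=F(\hat y_{t+j})-A_j\hat y_{t+j},\quad c=\hat y_t,\quad G=G(\hat\Phi),$$

where $\hat\Phi=DF^k(\hat y_t)$. Accuracy gives

$$\sum_{j<k}\mathbb E\|w_j\|\le S_t+kMR^2/\epsilon^2,\qquad\epsilon\,\mathbb E\|x_t-c\|\le R.$$

Compare $\hat y_{t+j}$ successively with $x_{t+j}$, $F^j(x_t)$ and $F^j(\hat y_t)$. This gives $\mathbb E\|\hat y_{t+j}-F^j(\hat y_t)\|\le C_k(S_t+R/\epsilon)$, and hence a bound of the same form for $\mathbb E\|\Phi-\hat\Phi\|$.

These matrices range over a compact set of invertible matrices. On that set, $\Phi\mapsto\ln\mathrm{vol}(G\Phi^{-1})$ is Lipschitz, uniformly over all $G$ with orthonormal rows. Also, $\psi_k(x)=\psi(DF^k(x))$ is bounded and Lipschitz. Using (9), we obtain

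$$(\epsilon\kappa+C_k)\,S_t\ge\mathbb E\,\psi_k(x_t)-n\ln(1+R)-C-C_k\frac{R+R^2}{\epsilon}. \tag{11}$$

The upper limit of the time averages of $S_t$ is at most $kJ$. Average (11) over $t$, let $\epsilon\to\infty$, and use fidelity:

$$\kappa\liminf_{\epsilon\to\infty}\epsilon J\ge\frac1k\int\psi_k\,d\mu-\frac{n\ln(1+R)+C}{k}.$$

By Oseledets' theorem and bounded convergence, the right side tends to $\Lambda(\mu)$ as $k\to\infty$.

*Construction.* Fix $\gamma>0$. Let $\Gamma$ be the set of points $z$ that have no exponent in $(-2\eta,0)$ and satisfy

$$\|P_i(z)\,DF^m(F^{-m}z)\|\le C_0\,e^{m(\chi_i(z)+\eta)}\quad\text{for all }i\text{ and }m\ge0.$$

By (6), we can choose $\eta\in(0,\gamma)$ and then $C_0$ so that $\mu(\Gamma)\ge1-\gamma$. Neither choice depends on $k$ or $\epsilon$.

Each block starts with a published point $c\sim\mu$. Put $A_j=DF(F^jc)$ and $z=F^k(c)$, so that $z\sim\mu$. Generate $(e_j)$ from fresh randomness as follows.

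- If $z\in\Gamma$, use Lemma 7 with the splitting at $z$.
- Otherwise, draw $e_0\sim\rho_1$ and set $e_j=e_0$ for all $j$. In this case $w_j=e_{j+1}-A_je_j$ has mean norm at most $(1+K)n$.

For $0\le j<k$, publish $\hat y_j=F^j(c)$ and place the state at $x_j=\hat y_j+e_j/\epsilon$. At the end of the block, let $\nu$ be the unconditional law of $z+e_k/\epsilon$. Given the value of $z+e_k/\epsilon$, draw the next point $c^+$ from an optimal coupling of $\nu$ and $\mu$. Then $c^+\sim\mu$, so all blocks have the same law. The initial displacement starts the first block.

Given the responses so far, $e_j$ has a density in $\mathcal L_1$. Its second moment is bounded independently of $c$ and $\epsilon$. This proves privacy and accuracy. Every $\hat y_t$ has law $\mu$, which together with accuracy proves fidelity.

*Cost.* By the triangle inequality, the expected fuel $kJ$ of one block satisfies

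$$\epsilon kJ\le\sum_{j<k}\mathbb E\|w_j\|+\frac{kMR_k^2}{\epsilon}+\epsilon W(\nu,\mu)+n. \tag{12}$$

The four terms account for the linear scheme, the nonlinear remainder, the move to $c^+$, and the fresh noise.

The exponents at $z$ equal those at $c$. Moreover, $k^{-1}\ln|\det DF^k(c)|$ converges boundedly and almost everywhere to $\sum_id_i\chi_i(c)$. Lemma 7(c), together with the bound outside $\Gamma$, therefore gives

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\|w_j\|\le\Lambda(\mu)+n\gamma+(1+K)n\gamma. \tag{13}$$

To bound $W(\nu,\mu)$, put $\xi=\sum_{\chi_i(z)\ge0}P_i(z)e_k$ if $z\in\Gamma$, and $\xi=0$ otherwise. On $\Gamma$, every negative exponent satisfies $\chi_i+\eta\le-\eta$. By Lemma 7(b),

$$\mathbb E\|e_k-\xi\|\le C_1:=n+\frac{4Kn^2C_0}{1-e^{-\eta}},$$

and $C_1$ does not depend on $k$. The vector $\xi$ is integrable by (b), and it is symmetric given $z$ by (a). For fixed $k$, Lemma 8 with $s=1/\epsilon$ now gives

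$$\limsup_{\epsilon\to\infty}\epsilon W(\nu,\mu)\le C_1.$$

Substituting in (12),

$$\limsup_{\epsilon\to\infty}\epsilon J\le\frac1k\sum_{j<k}\mathbb E\|w_j\|+\frac{C_1+n}{k}.$$

By (13), this is at most $\Lambda(\mu)+\delta$ when $\gamma$ is chosen small and then $k$ large. □

*Proof of Theorems 3 and 5 in continuous time.* Let $L=\sup\|Df\|$, and let $F_s$ be the flow of $f$. Write $\Lambda$ for the constant in either theorem. For $\tau>0$, the map $F=F_\tau$ satisfies the assumptions on (2), with $\kappa\le e^{L\tau}$. Its exponents are $\tau$ times those of the flow, and its splitting is the same.

For the lower bounds, Grönwall's inequality gives

$$\|x_{t+\tau}-F_\tau(x_t)\|\le e^{L\tau}\,|U|(t,t+\tau].$$

The sampled process thus obeys (2), with inputs bounded by the right side, and it is private for the sampled filtration. In the linear case, the discrete bound yields $\epsilon J\ge e^{-2L\tau}\Lambda$.

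In the nonlinear case, (11) holds for the samples at $t,t+\tau,\dots,t+k\tau$ for every real $t\ge0$, with $S_t\le e^{L\tau}\,\mathbb E|U|(t,t+k\tau]$. The upper limit of the time averages of this bound is at most $e^{L\tau}k\tau J$. Averaging over $t$ and proceeding as before gives $\liminf\epsilon J\ge e^{-2L\tau}\Lambda$. In both cases, let $\tau\to0$.

For the upper bounds, run the discrete mechanism for $F_\tau$ at a level $\epsilon'$, with tolerance $\tau\delta/2$. Apply its inputs as impulses at the times $j\tau$. At time $j\tau+s$, with $0\le s<\tau$, publish $F_s(\hat y_{j\tau})$. If $q$ is the posterior at time $j\tau$, then the log-posterior at time $j\tau+s$ is

$$\ln q(F_{-s}x)-\int_0^s\operatorname{div}f(F_{-r}x)\,dr.$$

This function is $(e^{L\tau}\epsilon'+\ell)$-Lipschitz, where $\ell$ depends only on $f$ and $\tau$, and $\ell=0$ for linear $f$. Taking $\epsilon'=e^{-L\tau}(\epsilon-\ell)$ gives $\epsilon$-privacy at all times, for every $\epsilon>\ell$.

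Between samples, the error grows by a factor of at most $e^{L\tau}$. In the nonlinear case, $\hat y_t$ keeps the law $\mu$ by invariance. Finally,

$$\epsilon J\le e^{L\tau}\frac{\epsilon}{\epsilon-\ell}\Big(\Lambda+\frac\delta2\Big),$$

with an additional term $o(1)$ as $\epsilon\to\infty$ in the nonlinear case. Choosing $\tau$ small completes both proofs. □
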